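# Batched Single-Index Bandits with Score-Only Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a contextual bandit share a single index, one linear score of the covariates determines the best arm. Existing methods nevertheless record whole covariate vectors in order to find that score. We ask whether they have to. We study batched policies that choose $q<d$ linear measurements of a $d$-dimensional Gaussian covariate before each round and see nothing else of it. Let the links be Lipschitz, let $\alpha\in(0,1]$ be the margin exponent, and put $D=d-q+1$. For $D\ge 5/2+\alpha$, we prove that the minimax regret over $T$ rounds and $M$ batches is $T^{1/a_M}$ up to logarithmic factors, where $a_0=0$, $a_1=1$ and
$$a_{j+1}=1+\max\Big\{\frac{1+\alpha}{D+2+\alpha}\,a_j,\ \frac{1+\alpha}{D+3/2+\alpha}\,a_{j-1}\Big\}.$$
The curse of dimensionality therefore returns. The effective dimension is $D$ for up to three batches and tends to $D-1/2$ as $M$ grows. Half a dimension is saved because a direction can be recognized before its links can be estimated. The lower bound holds for every $q<d$ and also limits what a pilot direction can achieve.

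## 1. Introduction

Contextual bandits model repeated decisions that are tailored to individual covariates, such as the assignment of treatments to patients. Without structure on the rewards, the attainable regret deteriorates quickly with the number of covariates [1, 2]. It deteriorates further when outcomes arrive in a few batches [3].

Arya and Song [4] address both difficulties with a model in which every arm depends on the covariate $X$ through the same index $X^\top\beta_0$. Their BIDS algorithm bins the score $X^\top\beta$ along a pilot direction $\beta$, and its regret exponent is free of $d$ if the pilot is accurate. Given the pilot, BIDS never uses anything about $X$ except this score. Because the index is shared, the optimal policy also needs only one score. Whole covariate vectors enter only when the pilot is estimated.

This raises a question. *If one score is enough to act optimally, is one score per round also enough to learn at a dimension-free rate?* The learner may change the score as often as it likes. Such a restriction arises when each measurement is costly, or when subjects disclose a requested summary in place of their full record.

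The answer is no, and we determine the loss. A link that oscillates at scale $h$ can be invisible unless the measured direction is within about $h$ of $\beta_0$. A one-score learner thus has $h^{-(d-1)}$ directions to try. Estimating the links along one direction takes $h^{-3-\alpha}$ observations, but testing for a signal takes only $h^{-5/2-\alpha}$. A batched learner can estimate along every direction in one batch. It can also test every direction in one batch and estimate along a few in the next. The optimal exponent takes the better option at each step.

**Our Contributions.**

- **Score-Only Framework:** We formulate the batched shared-index problem with $q$ adaptively chosen linear measurements per round.
- **BESF Algorithm:** We propose Batched Energy Screening and Fitting (BESF). It needs no pilot, no monotonicity and no identifiability condition on the index.
- **Regret Guarantees:** We prove matching bounds, up to logarithmic factors, for every number of batches. They cover all $q\le d-3$, and $q=d-2$ when $\alpha\le1/2$. With one score and $d\ge4$, the fully sequential rate is $T^{(d+1/2)/(d+3/2+\alpha)}$. With whole covariates, two batches give $\tilde O(T^{3/4})$ in every dimension.
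- **Pilot Accuracy:** We show that a one-score policy can have a one-dimensional regret rate only if its pilot is polynomially accurate.

**Related literature.** The closest work is [4], whose reward model and batch protocol we adopt. Other work on index bandits treats arm-specific indices [5], a link common to all arms [6, 7, 8], and several indices [9]. All of it observes the full covariates. Limits on the number of observed coordinates have been studied for linear prediction [10, 11] and for contextual bandits [12]. In ridge function recovery [13] and ridge bandits [14], the learner also searches for a hidden direction, but it chooses the point of evaluation. Here that point is random, and the learner chooses what to see of it. We know of no earlier regret bounds for this problem.

Our proofs borrow several tools. The bump construction and the batch-by-batch reduction follow [1, 3, 15]. The gap between testing and estimation, with its second-moment bound, is due to Ingster [16]. Hiding a direction by matching moments is familiar from [17], and we use the pigeonhole argument of Bloch and Pólya [18]. The algorithm draws on estimators of quadratic functionals [19], median-of-means tournaments [20], and exploration in inverse proportion to estimated gaps [21].

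## 2. Problem Setup

There are $K\ge2$ arms. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ are i.i.d., and
$$\mathbb E[Y^{(k)}\mid X]=g^{(k)}(X)=f^{(k)}(X^\top\beta_0),$$
with unknown links $f^{(k)}$ and an unknown unit vector $\beta_0\in\mathbb R^d$. Let $g^{(*)}=\max_kg^{(k)}$ and $G_k=g^{(*)}-g^{(k)}$. Let $\Delta(x)$ be the smallest positive value among the $G_k(x)$, or zero if all arms tie.

**Assumption 1 (Smoothness).** Each $f^{(k)}:\mathbb R\to[0,1]$ is $L$-Lipschitz.

**Assumption 2 (Margin).** For some $\alpha\in(0,1]$ and $C_0>0$, we have $\mathbb P(0<\Delta(X)\le\delta)\le C_0\delta^\alpha$ for all $\delta>0$.

**Assumption 3 (Distributions).** Rewards lie in $[0,1]$, and $X\sim N(0,I_d)$.

**Remark 2.1.** In [4], the density of $X^\top v$ is assumed to be bounded below on its support interval for all $v$ near $\beta_0$. We do not assume this, since for $d\ge2$ it fails for every law with bounded support and bounded density, including truncated normal laws. Indeed, the support function of the convex hull of the support is differentiable at almost every $v$. For such $v$, the function $x^\top v$ has a unique maximizer on the hull. The cap of depth $\delta$ then has diameter $o(1)$, and so has probability $o(\delta)$.

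Without a lower bound on the density, the benchmark exponent for Lipschitz classification in dimension $D$ is $(1+\alpha)/(D+2+\alpha)$ [15]. We use the term *effective dimension* in this sense.

**Score-only policies.** In round $t$, a *$q$-score policy* chooses a $q$-dimensional subspace $V_t\subset\mathbb R^d$, observes the orthogonal projection $P_{V_t}X_t$, and pulls an arm $A_t$. An $M$-batch policy has a prespecified grid $0=t_0\le t_1\le\dots\le t_M=T$. Its choices may depend on a random seed and on all measurements made so far. They may depend on the rewards $Y_s^{(A_s)}$ of completed batches only. The case $M=T$ includes all sequential policies. The regret is
$$\mathcal R_T(\pi)=\mathbb E\sum_{t=1}^TG_{A_t}(X_t).$$
BIDS with a given pilot is a one-score policy. Throughout, $1\le q<d$ and
$$D=d-q+1,\qquad \gamma=\frac{1+\alpha}{D+2+\alpha},\qquad\gamma'=\frac{1+\alpha}{D+3/2+\alpha},$$
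$$a_0=0,\qquad a_1=1,\qquad a_{j+1}=1+\max\{\gamma a_j,\gamma'a_{j-1}\}.\tag{1}$$

A *rule* is a map $A:\mathbb R^d\to[K]$ that depends on one linear score. Its value is $\mu(A)=\mathbb Eg^{(A(X))}(X)$. We write
$$\mu^*=\mathbb Eg^{(*)}(X),\qquad \mu_k=\mathbb Eg^{(k)}(X),\qquad \mu_{\mathcal A}=\mathbb E\max_{k\in\mathcal A}g^{(k)}(X).$$
The *price* $\Delta_k=\mu^*-\mu_k$ is the expected regret of pulling arm $k$ regardless of the covariate.

**Conventions.** We put $B=\log T$. The constants $c,C>0$ depend only on $(d,K,L,\alpha,C_0)$, and $T$ is large in terms of these parameters. The notation $\tilde O$ hides a factor $CB^C$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $T$, uniformly over instances. For unit vectors, $\mathrm d(b,b')=\min_\pm\|b\pm b'\|$. The unit sphere of a subspace $V$ is $S(V)$.

## 3. BESF Algorithm for Score-Only Bandits

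BESF combines two subroutines. The first looks for the index without estimating any link. The second learns a rule from a given subspace. Each fixes its pulls in advance, so it can run inside one batch. The lemmas of this section are proved in Section SM2.

### 3.1 Background on Gaussian smoothing

Let $\xi\sim N(0,1)$, with density $\varphi$ and orthonormal Hermite polynomials $H_i$. The operator $U_xf(z)=\mathbb Ef(xz+\sqrt{1-x^2}\,\xi)$ satisfies $U_xH_i=x^iH_i$. We use Mehler's formula in the form [22]
$$\sum_{i\ge0}x^iH_i(z)^2=(1-x^2)^{-1/2}\exp\Big(\frac{xz^2}{1+x}\Big),\qquad0\le x<1.\tag{2}$$
For a unit vector $v$, the regression function of $Y^{(k)}$ on $X^\top v$ is $U_{v^\top\beta_0}f^{(k)}$. Measuring a wrong direction thus blurs the link.

For $f=\sum_i\hat f_iH_i$ and $w\in(0,1)$, put $f_w=U_{\sqrt{1-w^2}}f$. The *energy* of $f$ at resolution $w$ is
$$\mathcal E_w(f)=\operatorname{Var}f_w(\xi)=\sum_{i\ge1}\hat f_i^2(1-w^2)^i.$$

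### 3.2 Energy screening

The subroutine $\mathrm{Screen}(k,n,s)$ takes an arm $k$, a budget $n\in[1,T]$ and an accuracy $s\in[1/T,1/B]$. Put $N_w=w^{-(D-3)}s^{-2}$. It performs the following steps for each $w\in\{s,1/B\}$ with $N_w\le n$.

**Sampling.** Form $\lceil B^2\rceil$ groups of $\lceil B^{d+3}N_w\rceil$ blocks each. For each block, draw an independent uniformly random $q$-dimensional subspace $V$. Measure $V$ and pull arm $k$ for $2m$ rounds, where $m=\lceil n/N_w\rceil$.

**Statistics.** Let $\mathsf K(z,z')=\sum_{i\ge1}(1-w^2)^iH_i(z)H_i(z')$. In each block compute
$$\hat Q(v)=\frac1{m^2}\sum_{t=1}^m\sum_{t'=m+1}^{2m}Y_tY_{t'}\,1\{|X_t^\top v|\le B\}\,\mathsf K(X_t^\top v,X_{t'}^\top v),\qquad v\in S(V),$$
$$S_p(b)=\int_{S(V)}\hat Q(v)\,(v^\top b)^{2p}\,dv,\qquad b\in S(\mathbb R^d).$$
The integral is taken against the uniform probability measure, and $p$ ranges over the powers of two in $[1,\lceil2B/w^2\rceil]$.

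**Tournament.** Fix a $T^{-d-7}$-net $\mathcal N$ of $S(\mathbb R^d)$ of polynomial size. For a given $p$, say that $b$ *beats* $b'$ if the group sum of $S_p(b)-S_p(b')$ is positive in more than half of the groups. For each $p$, output one $b\in\mathcal N$ that beats all $b'\in\mathcal N$ with $\mathrm d(b,b')>s/2$, if there is one.

**Lemma 3.1.** *Let $D\ge3$. Then $\mathrm{Screen}(k,n,s)$ uses $\tilde O(n)$ pulls and outputs $O(B)$ directions. If*
$$\mathcal E_w(f^{(k)})\ge\frac{w^{-(D-5/2)}s^{-2}}{n}\quad\text{for some }w\in\{s,1/B\},\tag{3}$$
*then w.o.p. one output $b$ satisfies $\mathrm d(b,\beta_0)\le s$.*

### 3.3 Fitting within a subspace

The subroutine $\mathrm{Fit}(V,\mathcal A,h)$ takes a subspace, a nonempty set of arms and a width $h\in[1/T,1]$. It measures $V$ and pulls each arm of $\mathcal A$ for $2m$ rounds, where now $m=\lceil h^{-3-\alpha}\rceil$.

Split $[-B,B]$ into $\lceil2B/h\rceil$ equal intervals $I$, and let $p_I=\mathbb P(\xi\in I)$. For each $v$ in an $h$-net of $S(V)$ of polynomial size, the first $m$ pulls of arm $k$ give
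$$\hat g_{k,v,I}=\min\Big\{1,\ \frac1{mp_I}\sum_tY_t\,1\{X_t^\top v\in I\}\Big\}.$$
When $x^\top v\in I$, the rule $A_v$ selects an arm of $\mathcal A$ that maximizes $\hat g_{k,v,I}$. Outside $[-B,B]$ it selects a fixed arm of $\mathcal A$.

To estimate $\mu(A_v)$, average $Y_t1\{A_v(X_t)=k\}$ over the other $m$ pulls of arm $k$, and sum over $k\in\mathcal A$. The subroutine returns the rule with the largest estimate, together with that estimate.

**Lemma 3.2.** *Let $V$ have any positive dimension, and let $\hat A$ be the returned rule. W.o.p. its value estimate has error $\tilde O(h^{1+\alpha})$. If $\operatorname{dist}(\beta_0,V)\le h$, then w.o.p. also*
$$\mu^*-\mu(\hat A)\le2(\mu^*-\mu_{\mathcal A})+\tilde O(h^{1+\alpha}).$$

**Lemma 3.3.** *For a unit vector $b$ and $0<h\le s\le2$, there is a family $\mathcal V(b,s,h)$ of at most $C(s/h)^{D-1}$ subspaces of dimension $q$ such that every unit $\beta$ with $\mathrm d(\beta,b)\le s$ lies within distance $h$ of one of them.*

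Taking $s=2$ and any $b$ gives a family $\mathcal V(h)$ that serves all directions.

### 3.4 Batch schedule

For $2\le M\le B$, define
$$R=T^{1/a_M},\qquad\tau_j=R^{a_j},\qquad u_j=\tau_j^{-1/(D+2+\alpha)},\qquad s_j=\tau_j^{-1/(D+3/2+\alpha)}.$$
With $\tau_j$ rounds, one can fit in all directions at width $u_j$, or screen at the finer accuracy $s_j$. Put $h_j=\min\{u_j,s_{j-1}\}$ and $\varepsilon_j=h_j^{1+\alpha}$ for $j\ge1$, and $\varepsilon_0=1$. The recursion (1) says exactly that
$$\tau_j\,\varepsilon_{j-1}=R\qquad(j\ge1).\tag{4}$$
Let $\Lambda=B^{C_1}$ for a sufficiently large constant $C_1$.

> **Algorithm 1 (BESF).** Start with a constant rule $\hat A_0$, an empty list $\mathcal L_0$, and $\hat\Delta_k=1$ for all $k$. For $j=1,\dots,M-1$, batch $j$ has $\lceil\Lambda\tau_j\rceil$ rounds, used as follows.
>
> 1. If $j=1$, pull each arm $\lceil R\rceil$ times. Let $\hat\mu_k$ be its average reward.
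> 2. For each $k$, run $\mathrm{Screen}(k,n_k,s_j)$ with $n_k=\min\{\tau_j,5\Lambda R/\hat\Delta_k\}$. The outputs form $\mathcal L_j$.
> 3. Let $\mathcal A_j=\{k:\hat\Delta_k\le5\Lambda\varepsilon_{j-1}\}$. If $h_j=u_j$ and $\mathcal A_j\ne\emptyset$, run $\mathrm{Fit}(V,\mathcal A_j,h_j)$ for all $V\in\mathcal V(h_j)$.
> 4. For each $b\in\mathcal L_{j-1}$, run $\mathrm{Fit}(V,[K],h_j)$ for all $V\in\mathcal V(b,s_{j-1},h_j)$.
> 5. Play $\hat A_{j-1}$ in the remaining rounds.
>
> When the rewards arrive, compare the rules from Steps 3 and 4 with the $K$ constant rules, whose estimates are the $\hat\mu_k$. Let $\hat A_j$ have the largest estimate, denoted $\hat\mu^*$. Reset $\hat\Delta_k$ to $\hat\mu^*-\hat\mu_k+2\Lambda\varepsilon_j$, clipped to $[\varepsilon_j,1]$.
>
> In batch $M$, play $\hat A_{M-1}$. Stop whenever round $T$ is reached.

## 4. Regret bounds

We give the lower bound first and then show that BESF attains it. The proofs are in Section SM3.

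### 4.1 Fundamental limits

**Theorem 4.1.** *Let $1\le q<d$, $1\le M\le T$ and $1/T\le\rho\le1$, and let a unit pilot vector $\beta$ be given. For every $M$-batch $q$-score policy $\pi$, there is an instance that satisfies Assumptions 1–3 and $\|\beta-\beta_0\|\le\rho$, on which*
$$\mathcal R_T(\pi)\ge(\log T)^{-15}\,\rho^{(D-1)\gamma'}\,T^{1/a_M}.$$

Taking $\rho=1$ gives a lower bound for policies without a pilot.

**Remark 4.2 (How good a pilot must be).** A pilot of fixed accuracy does not improve the exponent. The sequential benchmark in dimension one is $T^{2/(3+\alpha)}$, which corresponds to the bin width $h=T^{-1/(3+\alpha)}$. Since $1/a_M\ge1-\gamma'$, a one-score policy can guarantee this rate up to logarithms only if
$$\rho=\tilde O\big(h^{\,1-\frac1{2(d-1)}}\big).$$
The analysis of BIDS in [4] asks for a pilot error below the finest bin width. In our setting, nearly that accuracy is necessary even for policies that revise their direction in every round.

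### 4.2 Regret upper bounds

The difficulty is that searching for the index costs regret. The next lemma resolves it. When screening has no guarantee of success, all arms that matter are cheap to explore. Put $h_*=R^{-1/(D+1/2)}$.

**Lemma 4.3.** *Let $D\ge5/2+\alpha$, $1\le j<M$, and $n_k\ge\min\{\tau_j,R/\Delta_k\}$ for all $k$. Suppose that (3), with $n=n_k$ and $s=s_j$, fails for every arm $k$. Then some nonempty $\mathcal A_0\subseteq[K]$ satisfies*
$$\max_{k\in\mathcal A_0}\Delta_k=\tilde O(s_j^{1+\alpha}),\qquad\mu^*-\mu_{\mathcal A_0}=\tilde O(h_*^{1+\alpha}).$$

**Theorem 4.4.** *Suppose Assumptions 1–3 hold and $D\ge5/2+\alpha$. For every $2\le M\le T$, BESF with $\min\{M,\lfloor\log T\rfloor\}$ batches has regret $\tilde O(T^{1/a_M})$.*

**Corollary 4.5.** *If $D\ge5/2+\alpha$, the minimax regret of $M$-batch $q$-score policies is $T^{1/a_M}$ up to logarithmic factors. Moreover:*

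1. *For $M\le3$, the exponent equals $(1-\gamma)/(1-\gamma^M)$.*
2. *For $M\ge4$, it is strictly smaller than $(1-\gamma)/(1-\gamma^M)$.*
3. *For $M\ge C\log\log T$, the rate is $T^{1-\gamma'}=T^{(D+1/2)/(D+3/2+\alpha)}$.*

The formula in part 1 is the batched exponent of [3, 4], evaluated at effective dimension $D$. The fourth batch is the first at which testing improves on it.

**Remark 4.6 (Whole covariates).** Suppose that $X_t$ is fully observed. Run $\mathrm{Fit}(\mathbb R^d,[K],h)$ with $h=T^{-1/(4+2\alpha)}$, and then commit to its output. By Lemma 3.2, this two-batch policy has regret $\tilde O(T^{(3+\alpha)/(4+2\alpha)})$ in every dimension, because one sample evaluates all directions. The dependence on $d$ in Corollary 4.5 is thus caused by the restriction on measurements.

## 5. Numerical Illustration

The table evaluates the exponent $1/a_M$ from (1) for one score and $\alpha=1$, in the dimensions of the experiments in [4]. The last column is the limit of $(1-\gamma)/(1-\gamma^M)$. For comparison, Remark 4.6 gives $2/3$ in every row.

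| $d$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ | $M\to\infty$ | $1-\gamma$ |
|---|---|---|---|---|---|---|
| 5 | 0.8000 | 0.7619 | 0.7500 | 0.7407 | 0.7333 | 0.7500 |
| 7 | 0.8333 | 0.8065 | 0.7983 | 0.7930 | 0.7895 | 0.8000 |
| 14 | 0.8947 | 0.8838 | 0.8807 | 0.8794 | 0.8788 | 0.8824 |

## 6. Conclusion

A shared index makes one score sufficient for acting, but it does not make one score sufficient for learning at a dimension-free rate. In the range of Corollary 4.5, each additional score lowers the effective dimension by one, and repeated adaptation lowers it by a further half.

Our upper bound does not cover $q=d-1$, or $q=d-2$ with $\alpha>1/2$. In those cases, exploring all arms in even one subspace can exceed the regret budget, and we do not know whether Theorem 4.1 is sharp for all $M$. The analysis also uses Gaussian covariates, a known $\alpha$, and fixed $d$ and $K$. The nets in BESF are exponentially large in $d$, and we have not tuned the algorithm for practical use.

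# Supplementary Material

## SM1. Table of notation

| Symbol | Meaning |
|---|---|
| $D$, $B$ | $d-q+1$ and $\log T$ |
| $G_k$, $\Delta_k$ | Gap function of arm $k$ and its mean |
| $f_w$, $\mathcal E_w(f)$ | Link smoothed at resolution $w$ and its variance |
| $R$, $\tau_j$ | Regret budget and nominal length of batch $j$ |
| $u_j$, $s_j$ | Global fitting width and screening accuracy |
| $h_j$, $\varepsilon_j$ | Width and nominal regret per round reached after batch $j$ |
| $\lambda_{p,d}$ | $\mathbb Ev_1^{2p}$ for $v$ uniform on $S(\mathbb R^d)$ |

## SM2. Proofs for Section 3

### SM2.1 Proof of Lemma 3.1

The counts of pulls and outputs are immediate. Fix $w$ satisfying (3). Write $f=f^{(k)}$, $e_i=\hat f_i^2(1-w^2)^i$ and $\mathcal E=\sum_{i\ge1}e_i\le1$. Condition (3) reads $\mathcal E\ge w^{-1/2}N_w/n$. Hence $N_w\le n$, so this $w$ is used, and
$$m\mathcal E\ge w^{-1/2}\ge1,\qquad\mathcal E\ge1/T.\tag{5}$$

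**Moments of $\hat Q$.** Condition on $V$ and fix $v\in S(V)$. Norms and inner products in this paragraph are those of $L^2(\varphi)$. Let $y=U_{v^\top\beta_0}f$ and $y_B=y1_{[-B,B]}$. Then $\|y-y_B\|\le\eta:=\mathbb P(|\xi|>B)^{1/2}$, which decays faster than every power of $T$.

As an integral operator, $\mathsf K$ is self-adjoint with spectrum in $[0,1]$. Therefore
$$\|\mathsf Ky\|^2\le Q(v):=\langle y,\mathsf Ky\rangle=\sum_{i\ge1}e_i(v^\top\beta_0)^{2i}\le\mathcal E.$$
The mean of $\hat Q(v)$ is $\langle y_B,\mathsf Ky\rangle$, which is within $\eta$ of $Q(v)$.

Consider one summand of $\hat Q(v)$, with scores $z$ and $z'$. Its conditional means given the first and the second observation are $Y1\{|z|\le B\}\mathsf Ky(z)$ and $Y'\mathsf Ky_B(z')$. Both have second moment at most $(\sqrt{\mathcal E}+\eta)^2$. By (2) with $x=(1-w^2)^2$, the second moment of the summand itself is at most
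$$\int_{-B}^B\sum_ix^iH_i(z)^2\varphi(z)\,dz\le\frac{2B}{\sqrt{2\pi(1-x^2)}}\le\frac Bw.$$
Summands that share no observation are independent. Using (5), we obtain
$$\mathbb E[\hat Q(v)^2\mid V]\le(\mathcal E+\eta)^2+\frac{2(\sqrt{\mathcal E}+\eta)^2}m+\frac B{wm^2}\le CB\mathcal E^2.\tag{6}$$

**Choice of $p$.** The terms $e_i$ with $i>\lceil2B/w^2\rceil$ sum to at most $T^{-2}\le\mathcal E/2$. So one of the $O(B)$ values of $p$ used by the subroutine satisfies $\sum_{p\le i<2p}e_i\ge c\mathcal E/B$. Fix this $p$.

Let $b$ be a unit vector with $\mathrm d(b,\beta_0)\ge s/4$. Since $S_p$ is even, we may assume $b^\top\beta_0\ge0$. Then $b^\top\beta_0\le1-s^2/32$. Put
$$\kappa=1-(b^\top\beta_0)^{2p}\ge c\min\{1,ps^2\},\qquad\Xi=S_p(\beta_0)-S_p(b).$$

**Mean of $\Xi$.** A uniform point of $S(V)$, with $V$ uniformly random, is uniform on $S(\mathbb R^d)$. Lemma SM.1(a) gives
$$\mathbb E\,\Xi\ge\frac\kappa2\sum_{p\le i<2p}e_i\lambda_{i+p,d}-\eta\ge\frac{c\mathcal E}B\,p^{-(d-1)/2}\kappa\ge T^{-d-3}.\tag{7}$$
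We used $\mathcal E\ge1/T$, $s\ge1/T$ and $p\le3BT^2$, both to absorb $\eta$ and for the last inequality.

**Second moment of $\Xi$.** Write $x_v=(v^\top\beta_0)^p$ and $y_v=(v^\top b)^p$. Minkowski's inequality, (6) and the Cauchy–Schwarz inequality give
$$\mathbb E[\Xi^2\mid V]\le CB\mathcal E^2\Big(\int_{S(V)}|x_v^2-y_v^2|\,dv\Big)^2\le CB\mathcal E^2\int_{S(V)}(x_v+y_v)^2dv\int_{S(V)}(x_v-y_v)^2dv.$$
The first integral on the right is at most $4\lambda_{p,q}$ for every $V$. By Lemma SM.1(b), the second has mean at most $2\lambda_{p,d}\kappa$. Hence $\mathbb E\,\Xi^2\le CB\mathcal E^2p^{-(d+q-2)/2}\kappa$. Together with (7), this yields
$$\frac{(\mathbb E\,\Xi)^2}{\mathbb E\,\Xi^2}\ge\frac c{B^3}\min\big\{p^{-(D-1)/2},\,p^{-(D-3)/2}s^2\big\}\ge\frac{c}{B^{3+(D-1)/2}N_w}.\tag{8}$$
The last step uses $D\ge3$, $p\le3B/w^2$ and $w\ge s$.

**The tournament.** Let $b^*$ be a point of $\mathcal N$ nearest to $\beta_0$. By (6), replacing $\beta_0$ with $b^*$ changes $\Xi$ by at most $C\sqrt B\,p\,T^{-d-7}\le T^{-d-4}$ in $L^2$. In view of (7), the mean stays positive and (8) still holds with a smaller $c$.

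By Chebyshev's inequality, each group sum of $S_p(b^*)-S_p(b)$ is then positive with probability at least $3/4$. By Hoeffding's inequality, $b^*$ beats $b$ except with probability at most $e^{-B^2/8}$. A union bound shows that w.o.p. $b^*$ beats every $b\in\mathcal N$ with $\mathrm d(b,b^*)>s/2$.

So an output $\hat b$ exists for this $p$. Two points cannot beat each other, so $\mathrm d(\hat b,b^*)\le s/2$. Hence $\mathrm d(\hat b,\beta_0)\le s$. ∎

### SM2.2 Proof of Lemma 3.2

Condition on the first half of the sample. By Hoeffding's inequality and a union bound, w.o.p. all value estimates have error at most $KB/\sqrt m\le KBh^{1+\alpha}$, where we used $\alpha\le1$. It therefore suffices to find one good rule $A_v$.

If $\operatorname{dist}(\beta_0,V)\le h$, the net contains a $v$ with $\|v-\beta_0\|\le3h$. Let $\bar g_{k,I}=\mathbb E[g^{(k)}(X)\mid X^\top v\in I]$. For $\|x\|\le B$ with $x^\top v\in I$, Assumption 1 gives
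$$|\bar g_{k,I}-g^{(k)}(x)|\le L\big(3h\,\mathbb E[\|X\|\mid X^\top v\in I]+h+3hB\big)\le\delta/8,\qquad\delta:=CBh.$$

W.o.p. we have $p_I(\hat g_{k,v,I}-\bar g_{k,I})^2\le CB^2/m$ for all $k$ and $I$. This follows from Bernstein's inequality when $p_I\ge B^2/m$, and it is trivial otherwise. Define $e(x)=\max_{k\in\mathcal A}|\hat g_{k,v,I}-\bar g_{k,I}|$ for $x^\top v\in I$, and $e(x)=0$ for $|x^\top v|>B$. Summing over the intervals gives $\mathbb E_Xe(X)^2\le CB^3h^{2+\alpha}$.

Let $G(x)=G_{A_v(x)}(x)$ and $G_{\mathcal A}=\min_{k\in\mathcal A}G_k$. For $\|x\|\le B$, we have $G\le G_{\mathcal A}+\delta/4+2e$. If $G>\max\{2G_{\mathcal A},\delta\}$, this forces $G\le8e$, and so $G\le64e^2/\delta$. Thus, for $\|x\|\le B$,
$$G\le2G_{\mathcal A}+\delta\,1\{0<\Delta\le\delta\}+64e^2/\delta.$$
Take expectations and apply Assumption 2. The event $\|X\|>B$ has probability below every power of $T$, so
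$$\mu^*-\mu(A_v)\le2(\mu^*-\mu_{\mathcal A})+CB^2h^{1+\alpha}.\qquad∎$$

### SM2.3 Proof of Lemma 3.3

Fix a $(q-1)$-dimensional subspace $E$ orthogonal to $b$. The sphere $S(E^\perp)$ has dimension $D-1$. Take the subspaces $E\oplus\mathbb Ry$, where $y$ ranges over an $h$-net of $\{y\in S(E^\perp):\|y-b\|\le2s\}$ of size at most $C(s/h)^{D-1}$.

Changing the sign of $\beta$ if necessary, assume $\|\beta-b\|\le s$. Let $\beta'=P_{E^\perp}\beta$. If $\beta'=0$, then $\beta$ lies in every chosen subspace. Otherwise $\|\beta'-b\|\le s$, so $\beta'/\|\beta'\|$ is within $2s$ of $b$. It is then within $h$ of a net point $y$, and $\operatorname{dist}(\beta,E\oplus\mathbb Ry)\le h$. ∎

## SM3. Proofs for Section 4

### SM3.1 Proof of Theorem 4.1

Fix a policy and $j\in\{0,\dots,M-1\}$, and put $t_{-1}=0$. Define
$$h=\frac{B^{-5}\rho^{(D-1)/(D+3/2+\alpha)}}{\max\big\{1,\ t_j^{1/(D+2+\alpha)},\ t_{j-1}^{1/(D+3/2+\alpha)}\big\}}\in[1/T,B^{-5}].\tag{9}$$
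We construct a prior under which every round $t\le t_{j+1}$ has expected regret at least $cB^{-4}h^{1+\alpha}$. All $o(1)$ terms are uniform in $j$, $\rho$ and the policy.

**Hard instances.** Let $r=\lceil4B\rceil$ and $\ell=r^3$. As $S$ ranges over the $2^\ell$ subsets of $\{0,\dots,\ell-1\}$, the vector $(\sum_{i\in S}i^p)_{0\le p<r}$ takes at most $(\ell^r+1)^r<2^\ell$ values. Two subsets therefore have the same vector. The difference of their indicators is a nonzero $\omega\in\{-1,0,1\}^\ell$ with
$$\sum_i\omega_i\,i^p=0,\qquad0\le p<r.\tag{10}$$

Let $\psi(z)=L\max\{0,\min(z,h-z)\}$, $z_0=\sqrt{2\alpha\log(1/h)}$ and $J=\lfloor1/(B\ell h)\rfloor\ge1$. For $l\le J$ and $\sigma\in\{\pm1\}^J$, put
$$\Psi_l(z)=\sum_{i=0}^{\ell-1}\omega_i\,\psi\big(z-z_0-(l-1)\ell h-ih\big),\qquad F_\sigma=\sum_{l=1}^J\sigma_l\Psi_l.$$
Take Bernoulli rewards with $f^{(1)}=1/2+F_\sigma$ and $f^{(k)}=1/2$ for $k\ge2$. Under the prior, $\sigma$ is uniform, and $\beta_0$ is independent and uniform on the spherical cap $\|\beta_0-\beta\|\le\rho$.

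The tents have disjoint interiors, so $F_\sigma$ is $L$-Lipschitz and $|F_\sigma|\le Lh/2\le1/4$. They lie in $[z_0,z_0+1/B]$, where $ch^\alpha\le\varphi\le h^\alpha$. Hence
$$\mathbb P(0<|F_\sigma(\xi)|\le\delta)\le B^{-1}h^\alpha\min\Big\{1,\frac{2\delta}{Lh}\Big\}\le B^{-1}(2\delta/L)^\alpha\le C_0\delta^\alpha.$$
So Assumptions 1–3 hold. We also have
$$\mathbb E|\Psi_l(\xi)|\ge ch^{2+\alpha},\qquad e_l:=\mathbb E\Psi_l(\xi)^2\le C\ell h^{3+\alpha}.\tag{11}$$

**Near and far measurements.** Call $V$ *near* if $\theta=\operatorname{dist}(\beta_0,V)\le2\ell h$, and *far* otherwise. Any fixed $V$ is near with prior probability at most
$$\varpi=C(\ell h/\rho)^{D-1}.\tag{12}$$
Indeed, if $\ell h\le\rho$, the relevant part of the cap is covered by $C(\rho/\ell h)^{q-1}$ balls of radius $C\ell h$. Each has prior mass at most $C(\ell h/\rho)^{d-1}$. If $\ell h>\rho$, the bound is trivial.

Let $V$ be far. Given $P_VX$, the variable $X^\top\beta_0$ is normal with variance $\theta^2$. Let $\Gamma$ be the convolution of $\psi$ with the $N(0,\theta^2)$ density. Since $\|\varphi^{(r)}\|_{L^1}=\sqrt{r!}\,\mathbb E|H_r(\xi)|\le\sqrt{r!}$, we have $\|\Gamma^{(r)}\|_\infty\le Lh\theta^{-r}\sqrt{r!}$. By Taylor's theorem and (10), for every $x$,
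$$\Big|\sum_i\omega_i\Gamma(x-ih)\Big|\le\ell\,\frac{(\ell h)^r}{r!}\|\Gamma^{(r)}\|_\infty\le L\ell h\,2^{-r}.$$
Summing over $l$ gives
$$\big|\mathbb E[F_\sigma(X^\top\beta_0)\mid P_VX]\big|\le T^{-2}.\tag{13}$$

**An auxiliary experiment.** Given $\sigma$, draw an i.i.d. sequence $(Z_i,W_i)_{i\ge1}$ with $Z_i\sim N(0,1)$ and $W_i\mid Z_i\sim\mathrm{Ber}(1/2+F_\sigma(Z_i))$. Draw independent $\zeta_t\sim N(0,I_d)$. Run the policy as follows.

- If round $t$ is the $i$th round with $V_t$ near, set $X_t=Z_i\beta_0+(I-\beta_0\beta_0^\top)\zeta_t$, and let arm 1 pay $W_i$.
- If $V_t$ is far, set $X_t=\zeta_t$.
- All other rewards are independent fair coins.

Given $(\beta_0,\sigma)$ and the past, the observations of a near round have their true law. By (13), those of a far round are within $T^{-2}$ of their true law in total variation. So the joint law of $\beta_0$, $\sigma$, the seed and the observed history changes by at most $1/T$.

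Let $\Theta$ collect $\beta_0$ and all randomness other than $\sigma$ and $(Z_i,W_i)_{i\ge1}$. It is independent of these.

**There are few near rounds.** Let $N_i$ count the near rounds in the first $i$ batches, with $N_{-1}=N_0=0$. Put
$$n_1=\lfloor B^{-2}h^{-5/2-\alpha}\rfloor,\qquad n_2=\lfloor B^{-4}h^{-3-\alpha}\rfloor,\qquad\mathcal G=\{N_{j-1}\le n_1,\ N_j\le n_2\}.$$
The subspaces chosen in a batch do not depend on the rewards of that batch. By induction over the batches, $\mathcal G$ is therefore determined by $(\Theta,(Z_i)_{i\ge1},W_1,\dots,W_{n_1})$.

Let $\mathbb P_0$ be the law under which the $W_i$ are independent fair coins. Under $\mathbb P_0$, the observed history is independent of $\beta_0$. Markov's inequality, (12) and (9) give
$$\mathbb P_0(\mathcal G^c)\le\varpi\Big(\frac{t_{j-1}}{n_1}+\frac{t_j}{n_2}\Big)\le CB^{3(D-1)+4-5(D+3/2)}=o(1).$$

Given $\sigma$, the likelihood ratio of one pair $(Z_i,W_i)$ against $\mathbb P_0$ is $1+2F_\sigma(Z_i)(2W_i-1)$. Let $\sigma'$ be an independent copy of $\sigma$. After averaging over $\sigma$, the $\chi^2$-divergence of the first $n_1$ pairs satisfies
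$$1+\chi^2=\mathbb E\Big(1+4\sum_l\sigma_l\sigma_l'e_l\Big)^{n_1}\le\prod_l\cosh(4n_1e_l)\le\exp\big(Cn_1^2\ell h^{5+2\alpha}\big)=1+o(1).$$
Hence $\mathbb P(\mathcal G^c)=o(1)$ in the auxiliary experiment.

**The signs remain unknown.** Fix $t\le t_{j+1}$. The information available before round $t$ determines the arm as a function $A(x)$ of the covariate. Draw $\tilde X$ with density proportional to $|\Psi_l(x^\top\beta_0)|$ with respect to $N(0,I_d)$. Put $\hat\sigma_l=1$ if $A(\tilde X)=1$, and $\hat\sigma_l=-1$ otherwise. The expected regret of round $t$ equals
$$\sum_{l=1}^J\mathbb E|\Psi_l(\xi)|\;\mathbb P(\hat\sigma_l\ne\sigma_l).\tag{14}$$

Pass to the auxiliary experiment, and include the randomness of $\tilde X$ in $\Theta$. Only rewards from the first $j$ batches are available. So on $\mathcal G$, the guess $\hat\sigma_l$ agrees with a function of $(\Theta,(Z_i)_{i\ge1},W_1,\dots,W_{n_2})$.

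Fix the other signs. The laws of these variables under $\sigma_l=1$ and $\sigma_l=-1$ have Kullback–Leibler divergence at most $Cn_2e_l=o(1)$. By Pinsker's inequality, any function of them errs with probability at least $1/2-o(1)$. Thus $\mathbb P(\hat\sigma_l\ne\sigma_l)\ge1/4$ in the true experiment. By (11), the quantity (14) is at least $cJh^{2+\alpha}\ge cB^{-4}h^{1+\alpha}$.

**Optimizing over the grid.** Let $\mathcal R$ be the worst-case regret of the policy, and put $\bar R=B^{15}\rho^{-(D-1)\gamma'}\mathcal R/2$. Summing over $t\le t_{j+1}$ and substituting (9) gives
$$t_{j+1}\le\bar R\max\{1,\ t_j^\gamma,\ t_{j-1}^{\gamma'}\},\qquad0\le j<M.$$
The first nonempty batch shows that $\bar R\ge1$. Induction with (1) then gives $t_j\le\bar R^{a_j}$. Since $t_M=T$, we have $\bar R\ge T^{1/a_M}$, which proves the theorem. ∎

### SM3.2 Proof of Lemma 4.3

We first record some properties of the schedule. By Lemma SM.2, $T^{1/2}\le R\le\tau_j\le\min\{T,R^{1/(1-\gamma')}\}$ for $1\le j\le M$, and $\tau_j$ is nondecreasing. Using also $D+1/2\ge3+\alpha$, we get
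$$1/T\le h_*\le s_j\le h_j\le T^{-c},\qquad h_*^{-3-\alpha}\le R.\tag{15}$$

Write $s=s_j$ and $Z=X^\top\beta_0$. For $|z|\le B$ and $w\le1/B$, Assumption 1 gives
$$|f^{(k)}_w(z)-f^{(k)}(z)|\le L(w^2|z|+w)\le2Lw.\tag{16}$$

**Coarse resolution.** Every $n_k$ is at least $R$. The failure of (3) at $w=1/B$ gives
$$\mathcal E_{1/B}(f^{(k)})\le B^Dh_*^{-2}/R\le B^Dh_*^{1+\alpha}.$$
Let $\Omega$ be the event that $|Z|\le B$ and $|f_{1/B}^{(k)}(Z)-\mu_k|\le L/B$ for all $k$. Chebyshev's inequality gives $\mathbb P(\Omega^c)=\tilde O(h_*^{1+\alpha})$. By (16), $|g^{(k)}(X)-\mu_k|\le3L/B$ on $\Omega$.

Define $\mathcal A_0=\{k:\max_l\mu_l-\mu_k\le6L/B\}$. On $\Omega$, no arm outside $\mathcal A_0$ is optimal. Thus $\mu^*-\mu_{\mathcal A_0}\le\mathbb P(\Omega^c)$, which is the second claim. Moreover,
$$\bar\Delta:=\max_{k\in\mathcal A_0}\Delta_k\le12L/B+\mathbb P(\Omega^c)=o(1).$$

**Fine resolution.** We may assume $\bar\Delta>s^{1+\alpha}$. We have $\tau_j=s^{-(D+3/2+\alpha)}$ and $R\ge s^{-(D+1/2)}$. So every $k\in\mathcal A_0$ has $n_k\ge s^{-(D+1/2)}/\bar\Delta$. The failure of (3) at $w=s$ then gives $\mathcal E_s(f^{(k)})\le s\bar\Delta$.

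Let $\zeta=\max_{l\in\mathcal A_0}|f_s^{(l)}(Z)-\mu_l|$, so that $\mathbb E\zeta^2\le Ks\bar\Delta$. For $k\in\mathcal A_0$, we have $\mu_l-\mu_k\le\Delta_k\le\bar\Delta$ for all $l$. Hence (16) gives
$$G_k(X)\le\bar\Delta+4Ls+2\zeta\quad\text{on }\Omega.$$
Put $\delta=2\bar\Delta+(8L+32K)s$. On $\Omega\cap\{G_k>\delta\}$, we have $G_k\le4\zeta$, and so $G_k\le16\zeta^2/\delta$. The event $0<G_k\le\delta$ implies $0<\Delta(X)\le\delta$. Taking expectations and maximizing over $k\in\mathcal A_0$ gives
$$\bar\Delta\le\mathbb P(\Omega^c)+C_0\delta^{1+\alpha}+\bar\Delta/2\le\mathbb P(\Omega^c)+Cs^{1+\alpha}+C\bar\Delta^{1+\alpha}+\bar\Delta/2.$$
Since $\alpha>0$ and $\bar\Delta=o(1)$, the term $C\bar\Delta^{1+\alpha}$ is at most $\bar\Delta/4$. The first claim now follows from $h_*\le s$. ∎

### SM3.3 Proof of Theorem 4.4

By Lemma SM.2, we may assume $M\le B$. Regret per round is nonnegative, so we may let the first $M-1$ batches run to their full length. The last batch has at most $T=\tau_M$ rounds. Note that $D\ge3$, since $D$ is an integer.

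**The steps fit in their batch.** Step 1 uses $O(R)$ pulls, and Step 2 uses $\tilde O(\tau_j)$. Step 3 uses $O(u_j^{-(D-1)}u_j^{-3-\alpha})=O(\tau_j)$. Step 4 uses at most
$$CB\,(s_{j-1}/h_j)^{D-1}h_j^{-3-\alpha}$$
pulls. If $h_j=s_{j-1}$, this is at most $CBR$ by (15). If $h_j=u_j$, it equals $CBs_{j-1}^{D-1}\tau_j\le CB\varepsilon_{j-1}\tau_j=CBR$, by (4), (15) and $D-1\ge1+\alpha$. None of these bounds involves $\Lambda$, so the steps fit once $C_1$ is large.

**The invariant.** The arguments of every subroutine call are determined by earlier batches. Lemmas 3.1 and 3.2 therefore apply conditionally, and w.o.p. their conclusions hold for all of the polynomially many calls. By Hoeffding's inequality and (15), w.o.p. also $|\hat\mu_k-\mu_k|\le B/\sqrt R\le Bh_*^{1+\alpha}$ for all $k$.

On this event, we show by induction that after batch $j$,
$$\mu^*-\mu(\hat A_j)\le\Lambda\varepsilon_j,\qquad\Delta_k\le\hat\Delta_k\le\Delta_k+4\Lambda\varepsilon_j\quad\text{for all }k.\tag{17}$$
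This is trivial for $j=0$. When (17) holds for $j-1$, we have $\hat\Delta_k\le5\Lambda\max\{\Delta_k,\varepsilon_{j-1}\}$. By (4), the budgets in batch $j$ then satisfy
$$n_k\ge\min\{\tau_j,R/\Delta_k\}.\tag{18}$$

Assume (17) up to $j-1$. We claim that some candidate rule of batch $j$ has value at least $\mu^*-\tilde O(\varepsilon_j)$. For $j=1$, we have $h_1=u_1$ and $\mathcal A_1=[K]$. Step 3 then supplies such a rule, by Lemmas 3.2 and 3.3. For $j\ge2$, there are two cases.

*Case I: condition (3) held for some arm in batch $j-1$.* Then $\mathcal L_{j-1}$ contains a $b$ with $\mathrm d(b,\beta_0)\le s_{j-1}$. Step 4 supplies the rule, again by Lemmas 3.2 and 3.3.

*Case II: condition (3) failed for all arms in batch $j-1$.* By (18) for that batch, Lemma 4.3 provides a set $\mathcal A_0$.

- If $h_j=s_{j-1}$, any constant rule from $\mathcal A_0$ will do.
- Otherwise $h_j=u_j$, and Step 3 applies. For large $C_1$, each $k\in\mathcal A_0$ has $\Delta_k\le\Lambda s_{j-1}^{1+\alpha}\le\Lambda\varepsilon_{j-1}$. So (17) gives $\mathcal A_0\subseteq\mathcal A_j$. By Lemmas 3.2 and 3.3, Step 3 supplies a rule with loss $\tilde O(h_*^{1+\alpha}+\varepsilon_j)=\tilde O(\varepsilon_j)$.

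This proves the claim. All value estimates in batch $j$ have error $\tilde O(\varepsilon_j)$. The factors hidden in these bounds come from Lemmas 3.2 and 4.3 and from Step 1, and they do not involve $\Lambda$. So for one large $C_1$, each of $\mu^*-\mu(\hat A_j)$, $|\hat\mu^*-\mu^*|$ and $|\hat\mu_k-\mu_k|$ is at most $\Lambda\varepsilon_j$. This gives (17) before clipping, and clipping preserves it.

**Summing the regret.** Condition on a history that satisfies (17) for $j-1$. In Steps 1–4, the arm does not depend on the current covariate, so a pull of arm $k$ costs $\Delta_k$ in expectation. Using (4), the costs in batch $j$ are as follows.

- Steps 1 and 4 use $\tilde O(R)$ pulls, and so cost $\tilde O(R)$.
- Step 2 costs $\tilde O(\sum_kn_k\Delta_k)=\tilde O(\Lambda R)$.
- Step 3 costs $O(\tau_j\Lambda\varepsilon_{j-1})=O(\Lambda R)$.
- Step 5, or the last batch, costs $O(\Lambda^2\tau_j\varepsilon_{j-1})=O(\Lambda^2R)$.

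Histories that violate (17) contribute $o(1)$. There are at most $B$ batches, so the total regret is $\tilde O(R)$. ∎

### SM3.4 Proof of Corollary 4.5

Combine Theorem 4.1 at $\rho=1$, Theorem 4.4 and Lemma SM.2. For $M=1$, the upper bound $T$ is trivial. ∎

### SM3.5 Supporting Lemmas

The square of a coordinate of a uniform unit vector has a beta distribution when $d\ge2$, and equals one when $d=1$. In both cases, for $p\ge1$,
$$\lambda_{p,d}=\frac{\Gamma(d/2)\,\Gamma(p+1/2)}{\Gamma(1/2)\,\Gamma(p+d/2)}\asymp p^{-(d-1)/2},$$
where $\Gamma$ now denotes the gamma function.

**Lemma SM.1.** *Let $b,b'$ be unit vectors with $x=b^\top b'\ge0$, let $v$ be uniform on $S(\mathbb R^d)$, and let $i,p\ge1$ be integers.*

*(a) The quantity $\mathbb E\big[(v^\top b)^{2i}\{(v^\top b)^{2p}-(v^\top b')^{2p}\}\big]$ is nonnegative. If $i\ge p$, it is at least $\lambda_{i+p,d}(1-x^{2p})/2$.*

*(b) $\mathbb E\{(v^\top b)^p-(v^\top b')^p\}^2\le2\lambda_{p,d}(1-x^{2p})$.*

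*Proof.* Wick's formula [22] expresses a product moment of centered jointly Gaussian variables as the sum, over all perfect matchings, of the products of matched covariances. A standard Gaussian vector is $v$ times an independent radius. Hence, for $k+l$ even,
$$\mathbb E(v^\top b)^k(v^\top b')^l=\lambda_{(k+l)/2,d}\;\mathbb Ex^W.$$
Here $W$ counts the mixed pairs in a uniform perfect matching of $k$ red and $l$ blue points, and $0^0=1$.

For (a), take $k=2i$ and $l=2p$. The quantity equals $\lambda_{i+p,d}\,\mathbb E(1-x^W)\ge0$. Since $0\le W\le2p$, concavity gives $1-x^W\ge\frac W{2p}(1-x^{2p})$. Finally, $\mathbb EW=4ip/(2i+2p-1)\ge p$ when $i\ge p$.

For (b), take $k=l=p$. The left side equals $2\lambda_{p,d}\,\mathbb E(1-x^W)$, and $W\le p$. ∎

**Lemma SM.2.** *The sequence $(a_j)$ is nondecreasing. With $a_\infty=1/(1-\gamma')<2$, it satisfies*
$$0\le a_\infty-a_j\le a_\infty(\gamma')^{\lfloor j/2\rfloor}.$$
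*In particular, $T^{1/a_M}\asymp T^{1-\gamma'}$ for $M\ge C\log\log T$. Also, $a_M=(1-\gamma^M)/(1-\gamma)$ for $M\le3$. If $D\ge3$, then $a_M>(1-\gamma^M)/(1-\gamma)$ for all $M\ge4$.*

*Proof.* Monotonicity and the bound $a_j\le a_\infty$ follow by induction, since $\gamma<\gamma'<1/2$. The convergence rate follows from $a_\infty-a_{j+1}\le\gamma'(a_\infty-a_{j-1})$.

For $j\ge2$, the second term in the maximum in (1) is strictly larger exactly when
$$\frac{a_j}{a_{j-1}}<\frac{\gamma'}\gamma=1+\frac1{2D+3+2\alpha}.$$
This fails for $j=2$, because $a_2/a_1=1+\gamma$ and $\gamma>1/(D+2+\alpha)$. So $a_3=1+\gamma+\gamma^2$.

For $j=3$, the condition reads $\gamma^{-1}(\gamma^{-1}+1)>2D+3+2\alpha$. Since $\gamma^{-1}\ge(D+3)/2$, the left side is at least $(D+3)(D+5)/4$. This exceeds $2D+5$ for $D\ge3$. Hence $a_4>1+\gamma a_3$. The strict inequality passes to all later terms through $a_{j+1}\ge1+\gamma a_j$. ∎
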